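# The Price of Compositionality: Estimating the Net Interaction of a Sparse Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse precision matrix can be estimated from high-dimensional compositional data at the matrix-norm rates known for absolute abundances. We show that this blessing of dimensionality does not extend to the net interaction of the network, defined as the average over nodes of the sum of their partial correlations. We consider $n$ samples from a well-conditioned Gaussian log-basis of dimension $p\ge n$. Its graph has average degree at most $d\to\infty$ and maximum degree at most $s\gg\log p$, and the $\ell_1$ error bound of the CARE estimator is assumed to be polynomially smaller than $n^{-1/4}$. Throughout this regime, the minimax error has order $n^{-1/2}$ for basis data and order $d/\sqrt{n\log d}$ for compositional data. When $d=n^{o(1)}$, the exact constant in the latter rate is $\sqrt{\pi/8}$. Telling a network with only positive edges from one with only negative edges requires a net interaction of order $d^{2/3}/\sqrt n$ from compositions, against $n^{-1/2}$ from the basis. A nonlinear bias correction of CARE attains the compositional bounds.

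## 1 Introduction

Sequencing studies of microbial communities record relative abundances. The interactions of interest are among the absolute abundances, called the basis, and are encoded by the precision matrix $\Omega$ of their logarithms. Zhang, Wang and Lin (2023) showed that the composition determines $\Omega$ up to a rank-one term whose entries vanish as the dimension $p$ grows. For large $p$, their CARE estimator attains the matrix-norm rates known for basis data. It is natural to ask how far this conclusion can be strengthened. Does a large dimension make compositions as informative as the basis for other features of the network?

We study a feature singled out in their data analysis. They found more negative than positive edges in gut microbial networks, and connected this with the theory that competition stabilizes a community (Coyte, Schluter and Foster 2015). A population measure of this balance is the *net interaction*

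$$
\theta=\frac1p\sum_{i\ne j}\rho_{ij},\qquad \rho_{ij}=-\frac{\omega_{ij}}{\sqrt{\omega_{ii}\omega_{jj}}},
$$

where the $\rho_{ij}$ are the partial correlations.

For this quantity the answer is negative, and we determine the loss. Suppose that the log-basis is Gaussian and well conditioned, that $p\ge n$, and that the average degree is at most $d\to\infty$. Suppose also that the bound on the maximum degree lies roughly between $\log p$ and $n^{1/4}$; Condition 1 gives the precise requirement. The minimax orders are then as follows.

| Problem | Basis data | Compositional data |
|---|---|---|
| Error in estimating $\theta$ | $1/\sqrt n$ | $d/\sqrt{n\log d}$ |
| Size of $\theta$ needed to tell an all-positive network from an all-negative one | $1/\sqrt n$ | $d^{2/3}/\sqrt n$ |

If in addition $\log d=o(\log n)$, the compositional minimax error is

$$
\{1+o(1)\}\sqrt{\frac{\pi}{8}}\,\frac{d}{\sqrt{n\log d}}.
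$$

None of these expressions involves $p$. In terms of sample size, normalization costs a factor of order $d^2/\log d$ in the first problem and $d^{4/3}$ in the second. The results also say how much can be gained over CARE. The bound for $\theta$ that follows from its theory is at best $d\sqrt{(\log p)/n}$. This can be improved by a factor of order $\sqrt{\log p\,\log d}$, and by no more.

### 1.1 Related Work

Cao, Lin and Li (2019) established approximate identifiability and rates for sparse basis covariance matrices. Zhang, Wang and Lin (2023) treated precision matrices, and Zhang, Fang and Hu (2026) extended the analysis to several compositional vectors. These works concern matrix norms and support recovery, and their identification errors decrease with the dimension. Fan, Rigollet and Wang (2015) studied functionals of sparse covariance matrices for unconstrained data.

The closest statistical analogue is the estimation of an empirical null (Efron 2004; Cai and Jin 2010). Suppose that $N$ independent unit-variance normal variables share a mean, except for $k$ of them. Kotekal and Gao (2024) proved that the minimax error for the common mean has order $k/\{N\sqrt{\log(ek^2/N)}\}$ when $\sqrt N<k\le N/4$. They credit Carpentier and Verzelen with an independent derivation for small $k/N$. Carpentier et al. (2021) solved the one-sided problem.

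Taking $N\asymp p^2$ and $k\asymp dp$ suggests our estimation rate, and our sine correction borrows the Fourier idea of this literature. The analogy is not a reduction, because our $p^2$ sample covariances are dependent functions of only $np$ variables. Moreover, those results give rates and not exact constants.

The duality between moment matching and approximation follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Polyanskiy, Suresh and Wu (2017) used complex analysis to solve extremal problems of this kind. The linear part of our estimator is the debiasing step of Janková and van de Geer (2015).

### 1.2 Organization of the Article

Section 2 constructs indistinguishable networks with opposite net interactions. Section 3 describes the estimator, Section 4 gives the minimax results, and Section 5 discusses their scope. All proofs are in the supplementary materials that follow.

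We write $\|\cdot\|_{\max}$, $\|\cdot\|_{L_1}$, $\|\cdot\|_F$ and $\|\cdot\|$ for the entrywise maximum, matrix $\ell_1$, Frobenius, and spectral or Euclidean norms. The $L^r$ norm of a random variable is $\|\cdot\|_{L^r}$, and $\|g\|_\infty$ is the supremum of $|g|$ on $\mathbb R$. Put $v=\mathbf 1_p/\sqrt p$ and $G=I-vv^T$. The letter $\varepsilon$ denotes a standard normal variable, and the constant $C$ may change from line to line.

## 2 Net Interaction and Indistinguishable Networks

Let the log-basis be $Y\sim N_p(0,\Sigma)$, with $\Omega=\Sigma^{-1}$. Observing the composition $X_j=e^{Y_j}/\sum_i e^{Y_i}$ is equivalent to observing the centered log-ratio vector $Z=GY$. *Basis data* are $n$ independent copies of $Y$, and *compositional data* are $n$ independent copies of $Z$.

Fix $R>1$. Let $\mathcal U=\mathcal U(d,s,M)$ consist of the symmetric matrices with eigenvalues in $[1/R,R]$ and $\|\Omega\|_{L_1}\le M$ whose graphs have maximum degree at most $s$ and average degree at most $d$. For $d=s$, this is the class $\mathcal U_0(s+1,M)$ of Zhang, Wang and Lin (2023). Their entrywise rate for CARE is

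$$
\tau=M\sqrt{\frac{\log p}{n}}+\frac{M^2}{\sqrt p},
$$

and their matrix $\ell_1$ rate is $s\tau$. The parameters $p,d,s,M$ may depend on $n$, and limits are taken as $n\to\infty$.

**Condition 1.** We have $p\ge n$, $M\ge2$, $d\le s$, $d\to\infty$ and $\log p=o(s)$. Moreover, $s\tau=O(n^{-1/4-\gamma})$ for a fixed $\gamma\in(0,1/4)$.

The condition implies $sM=O(n^{1/4-\gamma})$. It holds, for example, with $M=2$, $p=n^2$ and $d=s$ anywhere between $(\log n)^2$ and $n^{1/5}$. These examples lie in the regime where CARE attains the basis-data rates in matrix norms. The condition also allows $p=\exp(n^c)$ for $0<c<1/6$, with a suitable $s$.

By Theorem 1 of Zhang, Wang and Lin (2023), the precision matrix of $Z$ on $v^\perp$ is

$$
\Omega_c=\Omega-\frac{\Omega vv^T\Omega}{v^T\Omega v}.\tag{1}
$$

The entries of $\Omega-\Omega_c$ are $O(M^2/p)$. However, when $\Omega$ has unit diagonal, their sum is exactly $p(1-\theta)$. The net interaction thus depends on the whole of the term that is negligible entry by entry.

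We exploit this by comparing a random network, with edge weights drawn from a law $\nu$ and scaled by $n^{-1/2}$, with its mirror image. Set $\iota=1$ for compositional data and $\iota=0$ for basis data, and define

$$
\psi_\nu(x)=\int\{\sinh(ax)-\iota ax\}\,\nu(da).
$$

This function collects the odd moments of $\nu$. For compositional data, the first moment is left out.

**Theorem 1.** *Assume Condition 1 and fix either type of data. There is $c_0>0$, depending only on $\gamma$, such that the following holds. Let $\nu=\nu_n$ be probability measures on $[-L,L]$, where $0<L\le\sqrt{c_0\log n}$, with mean $\mu\ge L/(\log n)^2$. Suppose that*

$$
d^2\sup_{|x|\le L}|\psi_\nu(x)|\to0.\tag{2}
$$

*Then, for each fixed $\eta\in(0,1/3)$ and all large $n$, there are priors $\Pi_+$ and $\Pi_-$ on $\mathcal U$ such that:*

*(a) $\pm\theta\ge(1-3\eta)d\mu/\sqrt n$ almost surely under $\Pi_\pm$;*

*(b) the total variation distance between the two marginal laws of the data tends to zero;*

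*(c) if $\nu$ is supported on $[0,L]$, then $\pm\rho_{ij}\ge0$ for all $i\ne j$ almost surely under $\Pi_\pm$.*

The theorem turns the lower bound into a scalar problem: make the mean of $\nu$ as large as possible subject to (2).

**Proposition 1.** *Let $\iota=1$ and fix $K,\eta>0$. Define $T>0$ by $\pi T^2/8=(1+2\eta)\log d$, and put $L=KT$. As $d\to\infty$, there are probability measures on $[-L,L]$ that satisfy (2) and have mean*

$$
\mu\ge\frac{1-o(1)}{(1+2K^{-2})T}.
$$

## 3 Bias-Corrected Estimation

Linear debiasing of CARE leaves a bias in $\theta$ that comes from the rank-one term in (1). This bias is spread thinly over all pairs $(i,j)$, whereas the edges occupy few pairs. We estimate it with a function that is linear near zero and uniformly small, so that no edge has much influence.

Call a smooth odd function $k:\mathbb R\to\mathbb R$ a *kernel* if $g(x)=Ek(x+\varepsilon)$ satisfies $g'(0)=1$ and $\|g\|_\infty\le1$. Put

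$$
N_k=\|k(\varepsilon)\|_{L^2},\qquad A_k=\max_{0\le j\le3}\|k^{(j)}\|_\infty.
$$

For $T\ge1$, an example is

$$
k(z)=e^{T^2/2}\sin(Tz)/T,\qquad g(x)=\sin(Tx)/T.\tag{3}
$$

Fix $\eta\in(0,1/3)$. Split the sample into two parts of size $\lceil\eta n\rceil$ and a third part of size $m=n-2\lceil\eta n\rceil$.

**Pilot.** We use Theorem 2 of Zhang, Wang and Lin (2023) in the following form. Suppose that $\log p=o(n)$, $M=o(\sqrt p)$, and the tuning parameters are a sufficiently large multiple of $\sqrt{(\log p)/n}+M/\sqrt p$. Then, for Gaussian data and uniformly over $\mathcal U$, the symmetric CARE estimator has entrywise error at most $C\tau$ with probability $1-O(p^{-1})$.

Compute CARE from the first part and hard-threshold it at this error level. With the same probability, the result $\widetilde\Omega$ satisfies

$$
\operatorname{supp}\widetilde\Omega\subset\operatorname{supp}\Omega,\qquad \|\widetilde\Omega-\Omega\|_{\max}\le C\tau.\tag{4}
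$$

**Linear step.** Transform each remaining observation into $V=\widetilde\Omega(Z+\varepsilon v)$, with a fresh $\varepsilon$ each time. The added noise makes the covariance nonsingular. Let $\widetilde S$ and $\widehat S$ be the sample second-moment matrices of $V$ in the second and third parts. Define

$$
\hat w_i=(2\tilde\omega_{ii}-\widetilde S_{ii})^{-1/2},\qquad
\hat\theta_0=1-\frac1p\hat w^T(2\widetilde\Omega-\widehat S)\hat w.
$$

**Correction.** Let $\mathcal N=\{(i,j):i\ne j,\ \tilde\omega_{ij}=0\}$, and put

$$
u_i=\hat w_i\widetilde S_{ii}^{1/2},\qquad
t_{ij}=\frac{\sqrt m\,\widehat S_{ij}}{(\widehat S_{ii}\widehat S_{jj}-\widehat S_{ij}^2)^{1/2}}.
$$

Take independent $\varepsilon$ and $\xi,\xi'>0$ with $m\xi^2\sim\chi^2_m$ and $m\xi'^2\sim\chi^2_{m-1}$, and let $c_m=E\{\xi k'(\varepsilon/\xi')/\xi'\}$. The estimator is

$$
\hat\theta=\hat\theta_0-\frac1{c_mp\sqrt m}\sum_{(i,j)\in\mathcal N}u_iu_jk(t_{ij}).
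$$

An estimator is set to zero if any of its ingredients is undefined.

**Lemma 1.** *Assume Condition 1, and let $k$ be a kernel with $A_k\le n^{1/4}$. Uniformly over $\mathcal U$, there is an event $\mathcal E$ of probability $1-O(n^{-1})$ such that*

$$
E\left[\Big|\hat\theta-\theta+\frac1{p\sqrt m}\sum_{(i,j)\in\mathcal N}g(\sqrt m\rho_{ij})\Big|\,1_{\mathcal E}\right]\le\frac{C(1+N_k+A_kn^{-2\gamma})}{\sqrt n},
$$

*where $C$ does not depend on $k$. If basis data are available and $V=\widetilde\Omega Y$ is used, then $E(|\hat\theta_0-\theta|1_{\mathcal E})\le C/\sqrt n$.*

Since $g(0)=0$, the bias term in the lemma is at most $d\|g\|_\infty/\sqrt m$ in absolute value. We therefore want the smallest $\|g\|_\infty$ for a given $N_k$. The sine kernel achieves $\|g\|_\infty=1/T$ with $\log N_k\sim T^2/2$. A kernel built from a parabolic cylinder function lowers the coefficient $1/2$ to $\pi/8$, matching Proposition 1.

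**Proposition 2.** *For each $\beta\in(0,1)$ there is $K<\infty$ such that, for all large $T$, some kernel satisfies*

$$
\|g\|_\infty\le\frac{1+o(1)}{\beta T},\qquad N_k\le Ke^{\pi T^2/8},\qquad A_k\le e^{KT^2}.
$$

## 4 Theoretical Properties

### 4.1 Minimax Rates and the Exact Constant

Let $\mathcal R_b$ and $\mathcal R_c$ denote the minimax risk $\inf_{\hat\theta}\sup_{\Omega\in\mathcal U}E|\hat\theta-\theta|$ for basis and compositional data, respectively.

**Theorem 2.** *Under Condition 1,*

$$
\mathcal R_b\asymp\frac1{\sqrt n},\qquad \mathcal R_c\asymp\frac d{\sqrt{n\log d}}.
$$

*If also $\log d=o(\log n)$, then $\mathcal R_c/r_*\to1$, where $r_*=d\sqrt{\pi/(8n\log d)}$.*

For $M=2$, $p=n^2$ and $d=s\asymp n^{1/5}$, the two rates are $n^{-1/2}$ and $n^{-3/10}(\log n)^{-1/2}$. The theorem is compatible with the matrix-norm results for CARE. The rate $s\tau$ is larger than $\mathcal R_c$, so the loss is not visible at that scale. By (4), plugging the pilot into $\theta$ gives error $O_P(d\tau)$, which is the bound improved by the correction.

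### 4.2 Recovery of the Sign

Call two sequences of classes *distinguishable* if the minimum over tests of the sum of the two maximal error probabilities tends to zero. Call them *indistinguishable* if it tends to one. For $r=r_n>0$, let

$$
\mathcal V_\pm(r)=\{\Omega\in\mathcal U:\pm\theta\ge r\},\qquad
\mathcal W_\pm(r)=\{\Omega\in\mathcal V_\pm(r):\pm\rho_{ij}\ge0\text{ for all }i\ne j\}.
$$

**Theorem 3.** *Assume Condition 1.*

*(a) From basis data, $\mathcal W_+(r)$ and $\mathcal W_-(r)$ are distinguishable if $r\sqrt n\to\infty$, and indistinguishable if $r\sqrt n\to0$. The same holds for $\mathcal V_\pm(r)$.*

*(b) From compositional data, $\mathcal W_+(r)$ and $\mathcal W_-(r)$ are distinguishable if $r\sqrt n/d^{2/3}\to\infty$, and indistinguishable if $r\sqrt n/d^{2/3}\to0$.*

*(c) Suppose also that $\log d=o(\log n)$, and fix $c>0$. From compositional data, $\mathcal V_+(cr_*)$ and $\mathcal V_-(cr_*)$ are distinguishable if $c>1$, and indistinguishable if $c<1$.*

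The exponent $2/3$ has a simple explanation. Normalization hides the first moment of the edge weights, and the second moment carries no sign. The sign must therefore be read from the third moment.

## 5 Discussion

In the regime of Condition 1, a large dimension makes the effect of normalization small in each entry of the precision matrix, but does not reduce its effect on the net interaction. The hard instances have many edges that are individually too weak to detect. Our results therefore do not dispute the signs of detected edges. They limit what can be inferred about the balance of the whole network. These instances are also within $o(1)$ of the identity in the matrix $\ell_1$ norm, so the difficulty does not come from poor conditioning.

We have not determined the exact constant when $d$ is a power of $n$, or the rates when the degree is of order $n^{1/4}$ or larger. The upper bounds use Gaussianity, and the kernels used for estimation depend on $d$. The lower bounds apply to any larger model that contains ours.

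## Supplementary Materials: Proofs

### S.1 Auxiliary Results

For an entire function $g(x)=\sum_jc_jx^j$, define the Fock norm by $\|g\|_{\mathcal F}^2=\sum_jj!|c_j|^2$. The Cauchy–Schwarz inequality and the Hermite expansion give

$$
|g(w)|\le\|g\|_{\mathcal F}e^{|w|^2/2}\quad(w\in\mathbb C),\qquad
\|g\|_{\mathcal F}=\|k(\varepsilon)\|_{L^2}\quad\text{if }g(x)=Ek(x+\varepsilon).\tag{5}
$$

Expanding $\sinh$ shows that

$$
\|\psi_\nu\|_{\mathcal F}^2=\sum_{j\text{ odd},\ j\ge1+2\iota}\frac1{j!}\Big(\int a^j\,d\nu\Big)^2=\int\psi_\nu\,d\nu.\tag{6}
$$

The next inequality is used for both the lower and the upper bounds. The second inequality in (7) is the known spectral gap bound for the Gaussian Gibbs sampler; see Amit (1996).

**Lemma 2.** *Let a matrix have independent $N_p(0,S)$ rows and columns $V_1,\dots,V_p$, where $S$ has condition number at most $\kappa$. Let $h_{ij}=h_{ji}$ be a square-integrable function of $(V_i,V_j)$. Then*

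$$
\operatorname{Var}\Big(\sum_{i<j}h_{ij}\Big)\le\kappa^2\sum_{i\ne j}Eh_{ij}^2+\kappa\sum_i\Big\{\sum_{j\ne i}\|E(h_{ij}\mid V_i)\|_{L^2}\Big\}^2.
$$

*Proof.* Let $\mathcal H$ be the linear span of the entries in $L^2$. Let $Q_j$ project onto the span of the entries of $V_j$. Let $P_j$ project onto the orthogonal complement in $\mathcal H$ of the entries of the other columns $V_{-j}$. The eigenvalues of $\sum_jQ_j$ and $\sum_jP_j$ are those of $S$ and $S^{-1}$, respectively, after rescaling to unit diagonal. Hence $\sum_jQ_j\preceq\kappa I$ and $\sum_jP_j\succeq\kappa^{-1}I$.

Identify the $\ell$th Wiener chaos, $\ell\ge1$, with the symmetric tensors in $\mathcal H^{\otimes\ell}$. Conditioning on $V_j$ acts on it as $Q_j^{\otimes\ell}$, and conditioning on $V_{-j}$ acts as $(I-P_j)^{\otimes\ell}$ (Janson 1997, Chapter 4). These operators are dominated by $Q_j\otimes I$ and $(I-P_j)\otimes I$. Summing over $j$ and $\ell$ gives, for every $F\in L^2$,

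$$
\sum_j\operatorname{Var}E(F\mid V_j)\le\kappa\operatorname{Var}F,\qquad
\operatorname{Var}F\le\kappa\sum_jE\operatorname{Var}(F\mid V_{-j}).\tag{7}
$$

If $F=\sum_jf_j(V_j)$, then $\operatorname{Var}F=\sum_j\operatorname{Cov}\{E(F\mid V_j),f_j\}$. The first inequality and Cauchy–Schwarz then yield $\operatorname{Var}F\le\kappa\sum_j\operatorname{Var}f_j$.

By the second inequality, the variance in the lemma is at most $\kappa\sum_iE(\sum_{j\ne i}h_{ij})^2$. Given $V_i$, the other columns are Gaussian, and their row covariance has condition number at most $\kappa$. Apply the bound just proved to the conditional variance of the inner sum, and the triangle inequality to its conditional mean. ∎

### S.2 Proof of Theorem 1

Write $\psi=\psi_\nu$ and $\bar L=\max(L,1)$. The symbol $H$ denotes a quantity $e^{C\bar L^2}$, where the absolute constant $C$ may change between occurrences. Choose $c_0$ so small that each of the finitely many occurrences is $O(n^{\gamma/2})$. In particular, $Hs^2/\sqrt n\to0$.

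**Step 1: the priors.** Put

$$
q=(1-\eta)d/p,\qquad \bar a=\iota q\mu,\qquad \nu_q=(1-q)\delta_0+q\nu.
$$

Call a symmetric matrix $A$ *sparse* if it has zero diagonal, entries in $\{0\}\cup\operatorname{supp}\nu$, at most $s$ nonzero entries per row, and at most $dp$ nonzero entries in all. Let $\mathcal A$ be the set of sparse matrices with $\sum_{i\ne j}a_{ij}\ge(1-2\eta)dp\mu$. With $B=A-\bar a(\mathbf 1_p\mathbf 1_p^T-I)$, define

$$
\Omega_\pm=I\mp\frac{A+\bar aI}{\sqrt n},\qquad
\Omega^*_\pm=I\mp\frac B{\sqrt n}=\Omega_\pm\pm\frac{p\bar a}{\sqrt n}vv^T.
$$

For sparse $A$, these matrices are within $2sL/\sqrt n=o(1)$ of $I$ in the matrix $\ell_1$ norm. Hence $\Omega_\pm\in\mathcal U$ for large $n$. Its partial correlations are $\pm a_{ij}/(\sqrt n\mp\bar a)$, so (a) and (c) hold whenever $A\in\mathcal A$.

Let $\Pi_\pm$ be the law of $\Omega_\pm$ when $A$ is drawn from

$$
\pi_\pm(dA)\propto1_{\mathcal A}(A)\det(\Omega_\pm^*)^{-n/2}\prod_{i<j}e^{-a_{ij}^2/2}\nu_q(da_{ij}).
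$$

Step 4 shows that the normalizing integral is positive. We first compare basis data generated from $\Omega_+^*$ and $\Omega_-^*$.

Let $Y_1,\dots,Y_p\in\mathbb R^n$ be the columns of the data matrix. Put $z_{ij}=Y_i^TY_j/\sqrt n$ and $\ell(z)=\int e^{az-a^2/2}\nu(da)$. Relative to standard Gaussian data, the likelihood is $\det(\Omega_\pm^*)^{n/2}\exp(\pm\sum_{i<j}b_{ij}z_{ij})$. The determinant cancels against the prior, so the mixture densities are

$$
f_\pm=c_\pm Q_\pm(\mathcal A)\prod_{i<j}e^{\mp\bar az_{ij}}\{1-q+q\ell(\pm z_{ij})\}.
$$

Here $c_\pm$ are constants. Under the data-dependent measure $Q_\pm$, the entries $a_{ij}$, $i<j$, are independent with laws proportional to $e^{\pm az_{ij}-a^2/2}\nu_q(da)$. Thus

$$
\frac{f_+}{f_-}=\frac{c_+}{c_-}\frac{Q_+(\mathcal A)}{Q_-(\mathcal A)}\exp\Big\{\sum_{i<j}\delta(z_{ij})\Big\},\qquad
\delta(z)=\log\frac{1-q+q\ell(z)}{1-q+q\ell(-z)}-2\bar az.\tag{8}
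$$

In Steps 2–4, the data have covariance $\Sigma^*=(\Omega_\pm^*)^{-1}$ for a fixed sparse $A$ and either sign. All bounds are uniform in these choices.

**Step 2: one pair.** For $i\ne j$, write $x_{ij}=\sqrt n\,\Sigma^*_{ij}=\pm b_{ij}+e_{ij}$. The Neumann series gives

$$
\sum_{j\ne i}|e_{ij}|\le\frac{Hs^2}{\sqrt n},\qquad |\Sigma^*_{ii}-1|\le\frac1{\sqrt n},\qquad |x_{ij}|\le3\bar L,\qquad\sum_{j\ne i}|x_{ij}|\le Hs.
$$

Let $\xi_i=\|Y_i\|^2/(n\Sigma^*_{ii})$, so that $n\xi_i\sim\chi^2_n$. Given $Y_i$, the variable $z_{ij}$ is normal with mean $x_{ij}\xi_i$ and variance

$$
\xi_i\{\Sigma^*_{ii}\Sigma^*_{jj}-(\Sigma^*_{ij})^2\}=\xi_i\{1+O(n^{-1/2})\}.
$$

Call a function $u$ *tame* if $|u(z)|+|u'(z)|+|u''(z)|\le He^{C\bar L|z|}$. Put $\Phi(y,\sigma)=Eu(y+\sigma\varepsilon)$. For $|y|\le3\bar L(1+\xi_i)$ and $\sigma^2\le2(1+\xi_i)$, the derivatives $\partial_y\Phi$, $\partial_\sigma\Phi$ and $\partial_y\partial_\sigma\Phi$ are bounded by $\Xi_i=e^{C\bar L^2(1+\xi_i)}$. After enlarging $C$, the mean value theorem gives

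$$
|E\{u(z_{ij})\mid Y_i\}-Eu(\varepsilon)|\le\Xi_i\big(|x_{ij}|+|\xi_i-1|+n^{-1/2}\big).\tag{9}
$$

We have $\|\Xi_i\|_{L^4}\le H$ and $\|\xi_i-1\|_{L^4}=O(n^{-1/2})$. If $u$ is also odd, then $\Phi(0,\sigma)=0$, and hence $|\partial_\sigma\Phi|\le\Xi_i|y|$. For odd tame $u$, this gives

$$
\big\|E\{u(z_{ij})\mid Y_i\}-Eu(x_{ij}+\varepsilon)\big\|_{L^2}\le\frac{H|x_{ij}|}{\sqrt n},\qquad
|Eu(x_{ij}+\varepsilon)|\le H|x_{ij}|.\tag{10}
$$

**Step 3: the exponent in (8) tends to zero.** Write $\delta=2q\varrho+q^2\varrho_1$, where

$$
\varrho(z)=\int\{e^{-a^2/2}\sinh(az)-\iota az\}\,\nu(da).
$$

For $y\ge-1/2$, the function $\log(1+y)-y$ and its first two derivatives are bounded in absolute value by $y^2$, $2|y|$ and $4$. It follows that both $\varrho$ and $\varrho_1$ are odd and tame.

Also $E\varrho(x+\varepsilon)=\psi(x)$. By (2), (5), (6) and Cauchy's estimate,

$$
E\varrho(\varepsilon)^2=\|\psi\|_{\mathcal F}^2=o(d^{-2}),\qquad \sup_{|x|\le3\bar L}|\psi'(x)|\le H/d.
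$$

By (10),

$$
\Big|E\sum_{i<j}\delta(z_{ij})\Big|\le q\sum_{i\ne j}|\psi(x_{ij})|+Hps(qn^{-1/2}+q^2),
$$

and the last term tends to zero. To bound the sum, we separate edges from nonedges.

- If $a_{ij}\ne0$, then $|\psi(x_{ij})|\le\sup_{[-L,L]}|\psi|+H(\bar a+|e_{ij}|)/d$.
- If $a_{ij}=0$, then $|\psi(x_{ij})|\le H\bar a^3+H|e_{ij}|/d$. This uses that either $\bar a=0$ or $\psi$ vanishes to third order at zero.

Since $\bar a\le Ld/p$, we obtain

$$
q\sum_{i\ne j}|\psi(x_{ij})|\le d^2\sup_{[-L,L]}|\psi|+H\Big(\frac{d^2}p+\frac{d^4}{p^2}+\frac{s^2}{\sqrt n}\Big)\to0.
$$

For the variance, apply (9) to $\varrho^2$ and $\varrho_1^2$ to get

$$
\sum_{i\ne j}E\delta(z_{ij})^2\le8d^2\|\psi\|_{\mathcal F}^2+Hd^2\Big(\frac sp+\frac1{\sqrt n}\Big)+\frac{Hd^4}{p^2}\to0.
$$

By (10),

$$
\sum_i\Big\{\sum_{j\ne i}\|E(\delta(z_{ij})\mid Y_i)\|_{L^2}\Big\}^2\le p(qHs)^2\le\frac{Hs^4}p\to0.
$$

Lemma 2 now shows that $\sum_{i<j}\delta(z_{ij})\to0$ in probability.

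**Step 4: both $Q_+(\mathcal A)$ and $Q_-(\mathcal A)$ tend to one.** We claim that, for tame $u$, with probability tending to one,

$$
\max_i\Big|\frac1p\sum_{j\ne i}u(z_{ij})-Eu(\varepsilon)\Big|\le n^{-1/8}.\tag{11}
$$

The bound $|\xi_i-1|\le C\sqrt{(\log p)/n}$ holds for all $i$ with probability tending to one. Condition on one column $Y_i$ that satisfies it. By (9), the conditional mean of the $i$th average differs from $Eu(\varepsilon)$ by at most $H\{s/p+\sqrt{(\log p)/n}\}=o(n^{-1/8})$.

The vector $(z_{ij})_{j\ne i}$ is conditionally Gaussian with covariance at most $2I$. For a smooth function $F$ of a standard Gaussian vector, $E|F-EF|^4\le CE\|\nabla F\|^4$ (Pisier 1986). Hence the conditional fourth central moment of the average is at most $H/p^2$. Markov's inequality and a union bound over $i$ give failure probability at most $H\sqrt n/p+o(1)$. This proves (11).

Under $Q_\pm$, with $\ell$ and $\ell'$ evaluated at $\pm z_{ij}$,

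$$
Q_\pm(a_{ij}\ne0)\le\frac{q\ell}{1-q},\qquad
E_{Q_\pm}a_{ij}=\frac{q\ell'}{1-q+q\ell}=q\ell'+O\{q^2L\ell(1+\ell)\}.
$$

Apply (11) to $\ell$, $\ell'/L$, $\ell(1+\ell)$ and their reflections. Their standard normal means are $1$, $\mu/L\ge(\log n)^{-2}$, and at most $H$, respectively. With probability tending to one, both measures $Q_\pm$ therefore have the following properties.

- Each row has at most $\{1-\eta+o(1)\}d$ nonzero entries in expectation.
- The sum $\sum_{i\ne j}a_{ij}$ has mean $\{1-\eta+o(1)\}dp\mu$ and variance $O(dpL^2)$.

By Chernoff's bound, $A$ fails to be sparse with $Q_\pm$-probability at most $pe^{-cs}+e^{-cdp}$, for some $c=c(\eta)>0$. This tends to zero because $\log p=o(s)$. By Chebyshev's inequality, the constraint on the sum fails with probability $O\{L^2/(dp\mu^2)\}=o(1)$. Thus $Q_\pm(\mathcal A)\to1$ in probability.

Applying this conclusion to data generated from $A=0$ shows that $\mathcal A$ has positive measure under the product of the laws $\nu_q$. The priors are therefore well defined.

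**Step 5: conclusion.** By (8) and Steps 3 and 4, there is an event of probability tending to one under both mixtures on which $f_+/f_-=(c_+/c_-)\{1+o(1)\}$ uniformly. Integrating over this event gives $c_+/c_-\to1$. Hence the total variation distance between the mixtures tends to zero. If $\iota=0$, then $\Omega_\pm^*=\Omega_\pm$, and (b) follows.

Let $\iota=1$. Passing from $Y$ to $Z$ cannot increase total variation. It remains to compare the laws of $Z$ under $\Omega_\pm$ and $\Omega_\pm^*$. Since $\Omega_c=G\Omega_cG$, identity (1) gives

$$
\Omega_c=G\Omega G-\frac{(G\Omega v)(G\Omega v)^T}{v^T\Omega v}.
$$

Replacing $\Omega_\pm$ by $\Omega_\pm^*$ changes only the denominator, and changes it by at most $dL/\sqrt n$. Also $\|G\Omega_\pm v\|\le2sL/\sqrt n$. The two precision matrices on $v^\perp$ therefore differ by at most $H(s/\sqrt n)^3$ in Frobenius norm, and their eigenvalues tend to one.

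The Kullback–Leibler divergence for $n$ observations is consequently at most $Hs^6/n^2\to0$, uniformly in $A$. Pinsker's inequality completes the proof. ∎

### S.3 Proof of Proposition 1

We need a version of Bernstein's inequality for functions of Gaussian growth.

**Lemma 3.** *Fix $K>0$. Suppose that the entire functions $g_T$ satisfy $|g_T|\le1$ on $[-KT,KT]$ and $|g_T(w)|\le\exp(\pi T^2/8+|w|^2/2)$ on $\mathbb C$. Then*

$$
\limsup_{T\to\infty}|g_T'(0)|/T\le1+2K^{-2}.
$$

*Proof.* Put $b=1+2K^{-2}$ and $x_0=\operatorname{arsinh}K$. Let $\zeta=x+iy$ range over the rectangle $|x|<x_0$, $0<y<\pi/4$. The function

$$
U(\zeta)=\frac y2+\frac{\cosh2x\,\sin2y}4
$$

is harmonic and nonnegative there. Since $|\sinh\zeta|^2=(\cosh2x-\cos2y)/2$, the subharmonic function $T^{-2}\log|g_T(T\sinh\zeta)|-U(\zeta)$ is at most zero on both horizontal sides. On the vertical sides it is at most $\cosh2x_0$.

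The maximum principle gives

$$
T^{-2}\log|g_T(T\sinh\zeta)|\le U(\zeta)+\frac{2\cosh2x_0}\pi\sum_\pm\arctan\frac{\sin4y}{\sinh4(x_0\pm x)}.
$$

Indeed, each arctangent is bounded, nonnegative and harmonic, and has boundary value $\pi/2$ on one vertical side.

As $\zeta\to0$, the right side divided by $\operatorname{Im}\sinh\zeta$ tends to $1+8/(\pi\sinh2x_0)$. This limit is less than $b$, because $\sinh2x_0\ge2K^2$. Apply the same argument to $g_T(-w)$. We obtain $c=c(K)>0$ such that

$$
|g_T(w/T)|\le e^{b|\operatorname{Im}w|}\qquad(|w|\le cT^2).
$$

By Montel's theorem, every sequence of these rescaled functions with $T\to\infty$ has a locally uniformly convergent subsequence. Its limit is entire, has exponential type at most $b$, and is bounded by one on $\mathbb R$. Bernstein's inequality (Boas 1954, Chapter 11) bounds the derivative of such a function by $b$ on $\mathbb R$. The lemma follows. ∎

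To prove the proposition, put $\lambda=d^{2+2\eta}$. Choose a probability measure $\nu$ on $[-L,L]$ that maximizes

$$
\int a\,\nu(da)-\frac\lambda2\iint\{\sinh(ax)-ax\}\,\nu(da)\nu(dx).
$$

A maximizer exists by weak compactness. Let $g(x)=x-\lambda\psi_\nu(x)$. Differentiating the objective in the direction $\delta_x-\nu$ and using (6), we find

$$
g(x)\le\int g\,d\nu=\mu-\lambda\|\psi_\nu\|_{\mathcal F}^2=:\mu_0\qquad(|x|\le L).
$$

Since $g$ is odd, $|g|\le\mu_0$ on this interval, and $0\le\mu_0\le\mu\le L$. Hence $|\psi_\nu|\le2L/\lambda$ there, which proves (2).

We also have $\lambda\|\psi_\nu\|_{\mathcal F}^2\le L$, so $\|g\|_{\mathcal F}\le1+\sqrt{\lambda L}$. Let $\mu_1=\max(\mu_0,T^{-2})$. For large $d$,

$$
\|g/\mu_1\|_{\mathcal F}\le T^2(1+d^{1+\eta}\sqrt L)\le d^{1+2\eta}=e^{\pi T^2/8}.
$$

By (5), Lemma 3 applies to $g/\mu_1$. Since $g'(0)=1$, it gives $\mu_1\ge\{1-o(1)\}/\{(1+2K^{-2})T\}$. Thus eventually $\mu_1=\mu_0\le\mu$, and the result follows. ∎

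### S.4 Proof of Lemma 1

**Step 1: the covariance of $V$.** Assume (4) and put $\Delta=\widetilde\Omega-\Omega$. Then $\|\Delta\|\le\|\Delta\|_{L_1}\le Cs\tau$, and each row of $\Delta$ has Euclidean norm at most $C\sqrt s\,\tau$.

Given the pilot, the covariance of $V$ is $S=\widetilde\Omega(G\Sigma G+vv^T)\widetilde\Omega$. Its eigenvalues are bounded away from zero and infinity. With $a=\widetilde\Omega v$ and $b=v+\Delta\Sigma v$, expansion gives

$$
S=2\widetilde\Omega-\Omega+D,\qquad D=\Delta\Sigma\Delta-ab^T-ba^T+(1+v^T\Sigma v)aa^T.
$$

The vectors $a$ and $b$ have bounded Euclidean norms. Since $M/\sqrt p\le\tau$, their entries are $O(\tau)$ and $O(\sqrt s\,\tau)$, respectively. Condition 1 therefore yields

$$
\|D\|\le C,\qquad \|D\|_{\max}\le Cs\tau^2\le\frac{Cn^{-2\gamma}}{s\sqrt n},\qquad
\|D\|_F^2\le C\{1+p(s\tau)^4\}\le\frac{Cp}n.\tag{12}
$$

**Step 2: the linear estimator.** Let $\mathcal E$ be the event that (4) holds and $\max_i|\widetilde S_{ii}-S_{ii}|\le C\tau$. By chi-squared tail bounds, it has probability $1-O(p^{-1})$.

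Define $w_i=\omega_{ii}^{-1/2}$, $\check w_i=u_iS_{ii}^{-1/2}$, and

$$
\zeta=\Big\{\frac1n+\frac1p\sum_i(\widetilde S_{ii}-S_{ii})^2\Big\}^{1/2}.
$$

Then $E(\zeta1_{\mathcal E})=O(n^{-1/2})$. Note that $2\tilde\omega_{ii}-S_{ii}=\omega_{ii}-D_{ii}$ and $S_{ii}=\omega_{ii}+O(\tau)$. On $\mathcal E$ we thus have

$$
u_i=1+O(\tau),\qquad \|\hat w-w\|+\|\check w-w\|\le C\sqrt p\,\zeta.
$$

From now on, condition on the first two parts of the sample, with $\mathcal E$ holding. Since $\theta=1-w^T\Omega w/p$,

$$
E\hat\theta_0=\theta+\frac{\check w^TD\check w}p+O(\zeta),\qquad
\operatorname{Var}\hat\theta_0=\frac2m\Big(\frac{\hat w^TS\hat w}p\Big)^2=O(n^{-1}).\tag{13}
$$

For basis data, the same calculation applies with $D=\Delta\Sigma\Delta$. In that case $\|D\|\le C(s\tau)^2=O(n^{-1/2})$, which proves the last assertion of the lemma.

**Step 3: the mean of the correction.** Let $r_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$ and $x_{ij}=\sqrt m\,r_{ij}/\sqrt{1-r_{ij}^2}$. Let $V_i\in\mathbb R^m$ be the $i$th column of the transformed third part. Decomposing $V_j$ along $V_i$ and its orthogonal complement gives

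$$
t_{ij}=(x_{ij}\xi+\varepsilon)/\xi'.\tag{14}
$$

Here $(\xi,\xi',\varepsilon)$ has the law specified in Section 3. The variable $\xi$ is a function of $V_i$, and $(\xi',\varepsilon)$ is independent of $V_i$.

Thus $E\{k(t_{ij})\mid V_i\}=h(x_{ij}\xi)$, where $h(y)=Ek\{(y+\varepsilon)/\xi'\}$ is odd and $\|h'''\|_\infty\le CA_k$. Both $\xi$ and $1/\xi'$ are within $O(n^{-1/2})$ of one in every fixed $L^r$, and $Ek'(\varepsilon)=1\le A_k$. It follows that

$$
h(y)=h'(0)y+O(A_k|y|^3),\qquad h'(0)=1+O\Big(\frac{A_k}{\sqrt n}\Big),\qquad c_m=h'(0)E\xi=1+O\Big(\frac{A_k}{\sqrt n}\Big).\tag{15}
$$

By (4), the set $\mathcal N$ is the union of the set $\mathcal N_0$ of all nonedges and a set $\mathcal N_1$ of at most $dp$ missed edges.

On $\mathcal N_0$ we have $S_{ij}=D_{ij}$, so (12) gives

$$
\max_{\mathcal N_0}|x_{ij}|\le Cn^{-2\gamma},\qquad\sum_{\mathcal N_0}x_{ij}^2\le Cp.\tag{16}
$$

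For these pairs, $Ek(t_{ij})=c_m\sqrt m\,r_{ij}+O(A_k|x_{ij}|^3)$ and $u_iu_jr_{ij}=\check w_i\check w_jD_{ij}$. At most $(s+1)p$ entries of $D$ lie outside $\mathcal N_0$. By (12) and (16),

$$
\frac1{c_mp\sqrt m}\sum_{\mathcal N_0}u_iu_jEk(t_{ij})=\frac{\check w^TD\check w}p+O(A_kn^{-1/2-2\gamma}).\tag{17}
$$

On $\mathcal N_1$ we have $|\omega_{ij}|\le C\tau$ and $S_{ij}=-\omega_{ij}+D_{ij}$. Hence $|x_{ij}|\le C\sqrt n\,\tau$ and $x_{ij}=\sqrt m\rho_{ij}+O(\sqrt n\,s\tau^2)$. Since $k$ is $A_k$-Lipschitz, (14) gives $|Ek(t_{ij})-g(x_{ij})|\le CA_k\tau$.

Using $\|g\|_\infty\le1$, $\|g'\|_\infty\le A_k$ and $n^{-1/2}\le\tau\le\sqrt n\,s\tau^2$, we obtain

$$
c_m^{-1}u_iu_jEk(t_{ij})=g(\sqrt m\rho_{ij})+O(A_k\sqrt n\,s\tau^2).\tag{18}
$$

Summed over $\mathcal N_1$ and divided by $p\sqrt m$, these errors are $O(A_kn^{-1/2-2\gamma})$.

**Step 4: the variance of the correction.** Put $\Lambda=1+N_k+A_kn^{-2\gamma}$. On $\mathcal N_0$, relations (14)–(16) give

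$$
\|k(t_{ij})\|_{L^2}\le N_k+CA_k(|x_{ij}|+n^{-1/2})\le C\Lambda,\qquad
\|E\{k(t_{ij})\mid V_i\}\|_{L^2}\le C\Lambda|x_{ij}|.
$$

On $\mathcal N_1$, which has at most $s$ pairs per row, both norms are at most $A_k$. By Lemma 2 and Cauchy–Schwarz,

$$
\operatorname{Var}\Big\{\sum_{\mathcal N}u_iu_jk(t_{ij})\Big\}\le C\Big(p^2\Lambda^2+ps^2A_k^2+p\Lambda^2\sum_{\mathcal N_0}x_{ij}^2\Big)\le Cp^2\Lambda^2.
$$

The last step uses (16) and $s^2/p=O(n^{-4\gamma})$. The correction thus has standard deviation $O(\Lambda/\sqrt n)$. Combine this with (13), (17) and (18), and average over the first two parts of the sample. ∎

### S.5 Proof of Proposition 2

**Step 1: a parabolic cylinder function.** Let $e_\alpha(x)=xe^{\alpha x^2/2}$ and $F_t=(\cos t)^{-3/2}e_{\tan t}$, using the principal branch. Direct differentiation gives $2\partial_tF_t=(\partial_x^2+x^2)F_t$. On the line $t=-\pi/4+iu$, $u\in\mathbb R$,

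$$
|\tan t|=1,\qquad\operatorname{Re}\tan t<0,\qquad|\cos t|^2=\tfrac12\cosh2u.
$$

Define

$$
g_0=\frac1J\int_{\mathbb R}F_{-\pi/4+iu}\,e^{iT^2u/2}\,du,\qquad
J=\int_{\mathbb R}\frac{e^{iT^2u/2}}{\cos^{3/2}(-\pi/4+iu)}\,du.
$$

Move the contour in $J$ to $\operatorname{Re}t=0$. The beta integral and Stirling's formula give

$$
J=e^{\pi T^2/8}\int_{\mathbb R}\frac{e^{iT^2u/2}}{\cosh^{3/2}u}\,du
=e^{\pi T^2/8}\frac{\sqrt2\,|\Gamma(3/4+iT^2/4)|^2}{\Gamma(3/2)}\asymp Te^{-\pi T^2/8}.
$$

Integration by parts in $u$ shows that

$$
g_0''+(T^2+x^2)g_0=0,\qquad g_0(0)=0,\qquad g_0'(0)=1.
$$

In particular, $g_0$ is real on $\mathbb R$. Following Sonin's classical argument, note that $g_0^2+g_0'^2/(T^2+x^2)$ has derivative $-2xg_0'^2/(T^2+x^2)^2$. It is therefore largest at zero, and $\|g_0\|_\infty\le1/T$.

**Step 2: damping.** Put $g_1(x)=\beta^{-1}g_0(\beta x)e^{-(1-\beta^2)x^2/4}$. Then $g_1'(0)=1$ and $\|g_1\|_\infty\le1/(\beta T)$.

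By Step 1, $g_1=\int e_\alpha\,\sigma_1(d\alpha)$ for a complex measure $\sigma_1$ of total variation $O(e^{\pi T^2/8})$. The parameters $\alpha=\beta^2\tan t-(1-\beta^2)/2$ lie in a compact subset, depending only on $\beta$, of the half-disc

$$
\mathcal D=\{\alpha:|\alpha|<1,\ \operatorname{Re}\alpha<0\}.
$$

We have $\|e_\alpha\|_{\mathcal F}^2=(1-|\alpha|^2)^{-3/2}$ and $\|e_\alpha\|_\infty\le|\operatorname{Re}\alpha|^{-1/2}$. Thus $e_\alpha$ is locally bounded on $\mathcal D$ in the norm $\|\cdot\|_*=\|\cdot\|_{\mathcal F}+\|\cdot\|_\infty$. In particular, $\|g_1\|_{\mathcal F}=O(e^{\pi T^2/8})$.

**Step 3: a bounded kernel.** Let $\varphi$ map the unit disc conformally onto $\mathcal D$, with $\varphi(0)=-1/4$. By Cauchy's estimates, the Taylor series of $\zeta\mapsto e_{\varphi(\zeta)}$ converges geometrically in $\|\cdot\|_*$, uniformly on compact subsets of the disc.

In the integral for $g_1$, truncate this series after $\lceil K_1T^2\rceil$ terms. If $K_1=K_1(\beta)$ is large enough, the resulting function $g_2$ satisfies $\|g_2-g_1\|_*\le T^{-2}$.

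Express the retained Taylor coefficients by Cauchy's formula on a fixed small circle about zero. This gives $g_2=\int e_\alpha\,\sigma_2(d\alpha)$, where $\sigma_2$ is supported on $|\alpha+1/4|\le1/8$ and has total variation at most $e^{K_2T^2}$, with $K_2=K_2(\beta)$. For such $\alpha$, a Gaussian integral gives

$$
e_\alpha(x)=Ek_\alpha(x+\varepsilon),\qquad k_\alpha=(1+\alpha)^{-3/2}e_{\alpha/(1+\alpha)}.
$$

The real part of $\alpha/(1+\alpha)$ is negative and bounded away from zero on this disc. Hence $k_\alpha$ and its first three derivatives are uniformly bounded on $\mathbb R$.

Take

$$
k=\frac{\operatorname{Re}\int k_\alpha\,\sigma_2(d\alpha)}{\operatorname{Re}g_2'(0)}.
$$

The denominator is $1+O(T^{-2})$. The bounds on $\|g\|_\infty$ and $A_k$ follow from the construction, and the bound on $N_k$ follows from (5). ∎

### S.6 Proof of Theorem 2

**Upper bounds.** Since $|\theta|\le R^2$ on $\mathcal U$, we may truncate the estimators to $[-R^2,R^2]$. The complement of $\mathcal E$ then contributes $O(n^{-1})$ to the risk. Averaging over the auxiliary noise does not increase the risk. Lemma 1 gives $\mathcal R_b=O(n^{-1/2})$ and

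$$
\mathcal R_c\le\frac{d\|g\|_\infty}{\sqrt m}+\frac{C(1+N_k+A_kn^{-2\gamma})}{\sqrt n}.\tag{19}
$$

Use (3) with $T^2=\log d$. Then $N_k\le A_k\le\sqrt d\log d\le n^{1/4}$ for large $n$, and (19) gives $\mathcal R_c=O(d/\sqrt{n\log d})$.

If $\log d=o(\log n)$, use Proposition 2 with $\pi T^2/8=\beta\log d$. Then $N_k=O(d^\beta)$ and $A_k=n^{o(1)}$. The second term in (19) is $o(r_*)$, and the first is at most

$$
\{1+o(1)\}\,\beta^{-3/2}(1-2\eta)^{-1/2}\,r_*.\tag{20}
$$

Letting $\beta\uparrow1$ and $\eta\downarrow0$ gives $\limsup\mathcal R_c/r_*\le1$.

**Lower bounds.** Suppose that $\pm\theta\ge r$ under two priors whose marginal laws are at total variation distance $o(1)$. For every real $t$, we have $(r-t)_++(r+t)_+\ge2r$. The two Bayes risks of any estimator therefore sum to at least $\{2-o(1)\}r$, and the minimax risk is at least $\{1-o(1)\}r$.

Apply Theorem 1 to the measures of Proposition 1. They satisfy $\mu/L\ge(\log n)^{-2}$ for large $n$. Provided that $K^2T^2\le c_0\log n$, we obtain

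$$
\liminf\frac{\mathcal R_c}{r_*}\ge\frac{1-3\eta}{(1+2K^{-2})\sqrt{1+2\eta}}.\tag{21}
$$

Since $d\le n$, the proviso holds for a sufficiently small fixed $K$, which proves the rate. If $\log d=o(\log n)$, it holds eventually for every fixed $K$. Letting $K\to\infty$ and $\eta\downarrow0$ gives the constant.

For basis data, take any positive sequence $r=o(n^{-1/2})$. Apply Theorem 1 with

$$
\nu=\delta_L,\qquad L=2r\sqrt n/d,\qquad\eta=1/6.\tag{22}
$$

Here $d^2\sup_{[-L,L]}|\psi_\nu|=d^2\sinh(L^2)\to0$, so $\mathcal R_b\ge\{1-o(1)\}r$. Since this holds for every such sequence, $\liminf\sqrt n\,\mathcal R_b>0$. ∎

### S.7 Proof of Theorem 3

(a) By Lemma 1, the sign of $\hat\theta_0$ separates $\mathcal V_+(r)$ from $\mathcal V_-(r)$ when $r\sqrt n\to\infty$. The priors obtained from (22) are supported on $\mathcal W_\pm(r)\subset\mathcal V_\pm(r)$, which proves the converse for both pairs.

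(b) Suppose that $r\sqrt n/d^{2/3}\to0$, and use (22) with $\iota=1$. Then $L\to0$ and

$$
d^2\sup_{[-L,L]}|\psi_\nu|=d^2\{\sinh(L^2)-L^2\}=O\{(r\sqrt n)^6/d^4\}\to0.
$$

Theorem 1 gives indistinguishability.

Now suppose that $r\sqrt n/d^{2/3}\to\infty$, and use the sign of $\hat\theta$ with kernel (3) and $T=1$. Let $F(x)=c_1x^3/(1+x)^2$ for $x\ge0$. This function is increasing and convex, with $F(0)=0$. For a small absolute constant $c_1>0$, it satisfies $F(x)\le\min(x,x-\sin x)$.

For $\Omega\in\mathcal W_+(r)$, Jensen's inequality over the at most $dp$ nonzero entries gives

$$
\sqrt m\,\theta-\frac1p\sum_{\mathcal N}\sin(\sqrt m\rho_{ij})\ge\frac1p\sum_{i\ne j}F(\sqrt m\rho_{ij})\ge dF\Big(\frac{r\sqrt m}d\Big)\asymp\min\Big\{\frac{(r\sqrt n)^3}{d^2},\,r\sqrt n\Big\}\to\infty.
$$

By Lemma 1, $\sqrt m\,\hat\theta$ differs from the left side by $O_P(1)$, uniformly over the class. Thus $\hat\theta>0$ with probability tending to one. The argument for $\mathcal W_-(r)$ is symmetric.

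(c) If $c>1$, choose $\beta$ and $\eta$ so that the constant in (20) is less than some $c'<c$. Lemma 1 gives $|\hat\theta-\theta|\le c'r_*+o_P(r_*)$ uniformly, so the sign of $\hat\theta$ is a consistent test.

If $c<1$, choose $K$ and $\eta$ so that the right side of (21) exceeds $c$. For large $n$, the corresponding priors are supported on $\mathcal V_\pm(cr_*)$, and Theorem 1(b) gives indistinguishability. ∎
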